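# A perturbation scheme that makes the exchange algorithm quasi-polynomial for every entering rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a scheme that repeatedly perturbs the costs and bounds of a linear program within prescribed tolerances while the simplex algorithm runs. For every constraint matrix and every entering rule, the expected number of steps is quasi-polynomial in the dimensions and in the inverse relative tolerances. The steps that recover a vertex after a change of the bounds are included in this count. For a system of $m$ equations in $n$ unknowns, the perturbed exchange algorithm finds a Chebyshev solution to relative accuracy $\tau$ in an expected number of $(m/\tau)^{O(\log n)}$ steps. With restarts, $m^{O(\log n)}\log^2(2/\tau)$ steps suffice.

## Introduction

The subject of this paper is the amount of work needed to solve a system
$$Ax=b$$
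in the Chebyshev sense. The matrix $A$ has rows $a_1^T,\dots,a_m^T$ and $n$ independent columns, with $m>n\ge 2$. We assume that the deviation
$$\rho:=\min_x\|Ax-b\|_\infty$$
is positive. The Haar condition is not required.

Stiefel's exchange algorithm [1] solves a reference of $n+1$ equations and then brings in the equation of maximal residual. It is the simplex algorithm with Dantzig's rule, applied to the dual linear program [2]. Without the Haar condition it may stall. Descloux [3] made it finite by simulating an infinitesimal generic perturbation during each stall. De Jong [4] analysed this device and conjectured that it is superfluous if the equation of maximal residual always enters.

The conjecture is false, and a finite run may still be exponentially long, even if only a rough approximation is wanted (section 4). So the question behind it remains: what must be added to the exchange algorithm so that the natural choice of the entering equation is safe?

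We show that perturbations of finite size, on about $\log_2 n$ scales, make **every** choice safe. This holds for an arbitrary linear program
$$\text{minimize } c^T\lambda\quad\text{subject to } G\lambda=y,\ \lambda\ge0,$$
with $N$ equations, $M$ variables and a given feasible point. Let the costs be allowed to change by at most $\varepsilon$, and the bounds by at most $\delta$. Let $D$ be a bound for the decrease of the objective; the precise conditions are in 2.1 and 2.3.1. Our scheme ends after an expected number of
$$\left(\frac{MD}{\varepsilon\delta}\right)^{O(1+\log N)}$$
steps. No condition number or bit length of $G$ appears. The entering variable may be chosen by Dantzig's rule, by steepest edge, or by an adversary who has seen all earlier random numbers. The ratio test is the ordinary one, and its ties may be broken at will.

Three limitations should be stated at once.

- The bound is quasi-polynomial. We do not obtain a polynomial bound.
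- The rule is applied to the perturbed data, which change during the run. The original objective need not decrease at every step.
- After a change of the bounds, a vertex is recovered by at most $M-N$ further steps. Their order is free, but they cannot be skipped. They are counted in the bound, and after the first recovery they can be made an arbitrarily small fraction of all steps.

For unperturbed data, exponential examples are known for Dantzig's rule [5], greatest improvement [6] and steepest edge [7]. Subexponential bounds are known for specially designed random rules [8, 9]. Wolfe's recursive perturbation [10], which our scales resemble, ensures finiteness. The tolerance procedure of Gill, Murray, Saunders and Wright [11] can cycle [12].

The closest earlier results are the polynomial bounds for perturbed programs of Spielman and Teng [13], Kelner and Spielman [14], and Bach, Black, Huiberts and Kafer [15]. The last of these also works with tolerances. All three concern the shadow vertex rule. Recent bounds for degenerate pivots [16, 17] likewise prescribe the entering variable. Kitahara and Mizuno [18] treat Dantzig's rule, but count only distinct vertices, in terms of a ratio that may be exponential. Orlin, Punnen and Schulz [19] allow arbitrary improving moves after rounding the costs, but only between $0/1$ points. We know of no earlier subexponential bound for Dantzig's rule or steepest edge on arbitrary matrices under small perturbations of the data.

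The proof combines two devices. The first is a slightly concave cost term, updated with hysteresis, which turns any substantial movement of a variable into progress. It is related to reweighted $\ell_1$ minimization [20]. The second is the observation that a random shift of the bounds halves the number of nearly degenerate basic variables, simultaneously for all relevant bases. This plays a union bound against a rank, as is done in the smoothed analysis of local search [21].

Section 1 contains the tools, and section 2 the algorithm and its analysis. Section 3 returns to $Ax=b$. Section 4 gives two examples for the unperturbed algorithm.

## 1.

This section fixes the terminology and proves a lemma on random shifts.

**1.1.** Let $G$ be a real $N\times M$ matrix of rank $N$, with $1\le N<M$ and columns $g_1,\dots,g_M$. Let $y\in\mathbb R^N$. For $c,s\in\mathbb R^M$ we write $\mathrm{LP}(c,s)$ for the problem
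$$\text{minimize } c^T\lambda\quad\text{subject to } G\lambda=y,\ \lambda\ge -s .$$

**1.1.1. Definition.** A *basis* is a set $I$ of $N$ indices whose columns are independent. Let $I$ be a basis and let $\lambda$ be feasible for $\mathrm{LP}(c,s)$.

i) The vector of *slacks* is $z:=\lambda+s$. An index $j\notin I$ is *loose* if $z_j>0$.

ii) The *multiplier* $\pi$ is the solution of $g_i^T\pi=c_i$, $i\in I$. The *reduced cost* of $j$ is $\bar c_j:=c_j-g_j^T\pi$.

iii) For $j\notin I$, $w^j$ is the solution of $Gw=0$ that has $w_j=1$ and vanishes outside $I\cup\{j\}$. Thus $c^Tw^j=\bar c_j$.

If no index is loose, then $\lambda$ is the basic solution belonging to $I$. If moreover no reduced cost is negative, then $I$ is an optimal basis.

**1.1.2. Definition.** Let $j\notin I$ be loose or have $\bar c_j<0$. A *step in $j$* moves $\lambda$ as far as the bounds permit. The direction is $w^j$ if $\bar c_j<0$, and $-w^j$ otherwise.

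If the move is stopped by the bound on $\lambda_j$, the basis is kept. Otherwise $j$ replaces any $i\in I$ at which the direction is negative and the new slack is zero.

The step is a *push* if $j$ is loose. It is an *exchange* if no index is loose.

An exchange is an ordinary simplex pivot and creates no loose index. A push reduces the number of loose indices by one. No step increases the cost. If nothing stops the move, then $w^j\ge0$ and $\bar c_j<0$, and we speak of a *ray*.

**1.2.** The following familiar fact keeps the conditioning of $G$ out of our estimates.

**1.2.1. Lemma.** Let $V\subset\mathbb R^M$ be a subspace of dimension $e\ge1$. There are a set $J$ of $e$ indices and vectors $v^j\in V$, $j\in J$, such that
$$v^j_j=1,\qquad v^j_i=0\ \ (i\in J\setminus\{j\}),\qquad \|v^j\|_\infty\le1 .$$

**Proof.** Let the columns of $W$ be a basis of $V$. Choose $e$ rows $J$ for which $|\det W_J|$ is maximal. By Cramer's rule the columns of $WW_J^{-1}$ have the stated properties. □

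**1.2.2. Definition.** Let an integer $d$ with $0\le d<N$, an index set $H$, a vector $h\in\mathbb R^M$ and a number $\eta>0$ be given. A vector $u\in\mathbb R^M$ is *bad for* $(d,H,h,\eta)$ if there are a set $H'\supset H$ and a solution $\lambda$ of $G\lambda=y$ such that
$$|H'|=N-d-1,\qquad |H'\setminus H|\le d,\qquad |\lambda_j+h_j+u_j|\le\eta\quad(j\notin H').$$

**1.2.3. Lemma.** Let the components of $u$ be independent, each uniformly distributed on $5M^2$ consecutive multiples of $\eta$. Then $u$ is bad for $(d,H,h,\eta)$ with probability at most $1/4$.

**Proof.** The size of $H'\setminus H$ is prescribed and is at most $d$. So there are at most $M^d$ possible sets $H'$. Fix one of them.

The vectors $G^T\pi$ that vanish on $H'$ form a space of dimension at least $d+1$. Apply 1.2.1 to a subspace of dimension exactly $d+1$, and write $v^j=G^T\pi^j$. For every solution of $G\lambda=y$ we have $(v^j)^T\lambda=y^T\pi^j$. Hence, if $H'$ shows $u$ to be bad, then
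$$\Big|\,u_j+\sum_{i\notin J}v^j_iu_i+(v^j)^Th+y^T\pi^j\Big|\le M\eta\qquad(j\in J).$$

Fix the $u_i$ with $i\notin J$. Each of these $d+1$ inequalities then confines its own $u_j$ to at most $2M+1$ values. Since $M\ge2$, each holds with probability at most $(2M+1)/(5M^2)\le1/(2M)$, and they do so independently. The probability that $u$ is bad is therefore at most $M^d(2M)^{-d-1}\le1/4$. □

## 2.

In this section the algorithm is described and its steps are counted.

**2.1.** We are given a feasible point $\lambda^\circ$ of $\mathrm{LP}(c,0)$, tolerances $\varepsilon,\delta>0$, and a number $D$ with
$$D\ \ge\ \varepsilon\,(\|\lambda^\circ\|_1+M\delta).\tag{1}$$
We also choose an integer $P\ge1$, the length of a stall that we are willing to tolerate. Put
$$K:=\lfloor\log_2N\rfloor+1,\qquad q:=1260\,KM^2\,\frac{D}{\varepsilon\delta},$$
and
$$d_k:=\lfloor N/2^k\rfloor,\qquad \sigma_k:=\frac\delta3\,q^{1-k},\qquad \eta_k:=\frac{\sigma_k}{5M^2},\qquad D_k:=Dq^{1-k}.$$
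Then $d_0=N$, $d_K=0$ and $d_{k-1}\le2d_k+1$. By (1) we have $q\ge1260M^3$, so that
$$\sum_{l\ge k}\sigma_l\le\tfrac32\sigma_k,\qquad \sum_{l\ge k}D_l\le\tfrac32D_k,\qquad 3\sigma_{k+1}\le\eta_k,\qquad \eta_{k+1}\le\tfrac12\eta_k.\tag{2}$$
The constant in $q$ has been chosen to give
$$\frac{\varepsilon\eta_k}{4K}=21\,D_{k+1}.\tag{3}$$

The numbers $k=1,\dots,K$ are called *levels*. At every moment the algorithm works on a problem $\mathrm{LP}(c+p,s)$, with $s$ and $p$ as follows.

**2.1.1. Definition (the bounds).** The shift is
$$s:=u^1+\dots+u^K.$$
To *draw* $u^k$ is to choose its components independently and uniformly from the $5M^2$ multiples of $\eta_k$ in $(\sigma_k,2\sigma_k]$. By (2) we always have $\sigma_1\le s_j\le\delta$.

**2.1.2. Definition (the costs).** Every index $j$ has one *switch* $(j,k)$ for every level $k$. A switch is on or off. We put
$$p_j:=\frac\varepsilon K\cdot\#\{k:\ (j,k)\text{ is off}\},$$
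so that $0\le p_j\le\varepsilon$.

To *set the switches* is to turn $(j,k)$ on if $z_j\ge\eta_k$, to turn it off if $z_j\le\eta_k/2$, and to leave it as it is otherwise. Each actual change is a *flip*.

**2.1.3. Definition.** Let $H_k:=\{j:(j,k)\text{ is on}\}$ and $H_0:=\emptyset$. Level $k$ is

i) *short* if $|H_k|<N-d_k$;

ii) *stale* if $k\ge2$ and a switch of level $k-1$ has flipped since $u^k$ was last drawn.

**2.1.4. The algorithm.** All steps and reduced costs refer to the current problem $\mathrm{LP}(c+p,s)$.

(0) Put $\lambda:=\lambda^\circ$, choose any basis $I$, turn all switches off, and draw $u^1,\dots,u^K$.

(1) As long as there are loose indices, push any one of them.

(2) Set the switches and put $\mathit{idle}:=0$.

(3) If no reduced cost is negative, stop.

(4) Let the entering rule choose any index of negative reduced cost, and make the exchange.

(5) Set the switches. If there is a flip, put $\mathit{idle}:=0$; otherwise increase $\mathit{idle}$ by one. If $\mathit{idle}<P$, return to (3).

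(6) Let $k$ be the least level that is short or stale. Draw $u^k,\dots,u^K$ anew, put
$$\lambda:=(1-\theta)\lambda+\theta\lambda^\circ,\qquad\text{where }\theta:=\min(1,\,2q^{1-k}),$$
and return to (1).

The algorithm also stops as soon as a step produces $c^T\lambda\le c^T\lambda^\circ-D$. On a ray $w$ we have $w\ge0$, and hence $c^Tw\le(c+p)^Tw<0$. In that case we move far enough for this stop to apply.

Instruction (6) is called a *renewal from level $k$*. All free choices in the algorithm may depend on the whole past of the run, but not on future draws.

**2.2.** For the analysis, we call $u^k$ *bad* if it is bad for
$$(d_k,\ H_{k-1},\ u^1+\dots+u^{k-1},\ \eta_k),$$
these data being taken at the moment when $u^k$ is drawn. Vectors drawn together are drawn in order of increasing level. By 1.2.3, each draw is bad with probability at most $1/4$, whatever has happened before. The algorithm never has to test whether a draw is bad.

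**2.2.1. Lemma.** Whenever instruction (6) is reached, the level $k$ exists. Moreover, level $k$ is stale or $u^k$ is bad.

**Proof.** Suppose that the switches have just been set and that no index is loose. Then $z_j>\eta_l/2$ for $j\in H_l$, and $z_j<\eta_l$ for $j\notin H_l$. By (2) this gives
$$H_0\subset H_1\subset\dots\subset H_K\subset I.$$
These inclusions hold both before the last exchange and on reaching (6).

The last exchange caused no flip, and its leaving index $i$ now has slack zero. So $(i,K)$ was already off. Hence $H_K$ is a proper subset of the previous basis, and level $K$ is short. Thus $k$ exists.

Suppose that level $k$ is not stale. Then it is short, and $H_{k-1}$ has not changed since $u^k$ was drawn. Neither have $u^1,\dots,u^{k-1}$, because a new draw of one of them entails a new draw of $u^k$.

Since $|H_k|\le N-d_k-1$, we can choose $H'\supset H_k$ with exactly $N-d_k-1$ elements. By the minimality of $k$ we have $|H_{k-1}|\ge N-d_{k-1}$; for $k=1$ this is trivial. Therefore
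$$|H'\setminus H_{k-1}|\le d_{k-1}-d_k-1\le d_k .$$

Let $j\notin H'$. Then $0\le z_j<\eta_k$. By (2) we also have $0\le\sum_{l>k}u^l_j\le3\sigma_{k+1}\le\eta_k$. Subtraction gives
$$|\lambda_j+u^1_j+\dots+u^k_j|\le\eta_k .$$
So $u^k$ is bad. □

Progress will be measured by
$$\Phi:=c^T\lambda+\frac\varepsilon K\sum_{j,k}\varphi_{jk},\qquad
\varphi_{jk}:=\begin{cases}z_j&\text{if }(j,k)\text{ is off},\\[2pt] \frac34\eta_k&\text{if }(j,k)\text{ is on}.\end{cases}$$
As long as no switch flips,
$$\Phi=(c+p)^T\lambda+p^Ts+\text{constant}.\tag{4}$$

**2.2.2. Lemma.**

i) A step does not increase $\Phi$.

ii) A flip of level $k$ decreases $\Phi$ by at least $21D_{k+1}$.

iii) After a renewal from level $k$, the point $\lambda$ is feasible for the new bounds and satisfies $c^T\lambda>c^T\lambda^\circ-D$. The renewal increases $\Phi$ by at most $5D_k$.

**Proof.** Part i) follows from (4).

When $(j,k)$ is turned on, a term $z_j\ge\eta_k$ is replaced by $\frac34\eta_k$. When it is turned off, $\frac34\eta_k$ is replaced by $z_j\le\frac12\eta_k$. In both cases $\varphi_{jk}$ falls by at least $\eta_k/4$. Now (3) gives ii).

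For iii), let $\lambda',s'$ be the new values. Clearly $G\lambda'=y$. By (2) we have $\|s'-s\|_\infty\le\frac32\sigma_k$. If $k=1$, then $\lambda'=\lambda^\circ\ge0$. If $k\ge2$, then $\theta\sigma_1=2\sigma_k$, and
$$\lambda'_j+s'_j\ \ge\ -(1-\theta)s_j+s'_j\ \ge\ \theta\sigma_1-\tfrac32\sigma_k\ >\ 0 .$$
So $\lambda'$ is feasible.

Since the algorithm has not stopped, $c^T(\lambda^\circ-\lambda)<D$. The same inequality follows for $\lambda'$. By (1) we have
$$p^T(\lambda^\circ-\lambda)\le\varepsilon(\|\lambda^\circ\|_1+M\delta)\le D,\qquad \varepsilon M\sigma_k\le\tfrac13D_k .$$
By (4), the increase of $\Phi$ is therefore
$$\theta\,(c+p)^T(\lambda^\circ-\lambda)+p^T(s'-s)\ \le\ 2\theta D+\tfrac32\varepsilon M\sigma_k\ \le\ 4D_k+\tfrac12D_k .\qquad\square$$

**2.3.** A flip of level $k$ thus gains enough to pay for a renewal of all the finer levels. It remains to account for the bad draws.

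**2.3.1. Theorem.** Let $G$ be any real $N\times M$ matrix of rank $N<M$. Let $\lambda^\circ$ be feasible for $\mathrm{LP}(c,0)$, and let $\varepsilon,\delta,D$ be positive and satisfy (1). For every entering rule, every resolution of ties and every order of the pushes, algorithm 2.1.4 stops with probability one. It delivers either

(a) an optimal basis of a problem $\mathrm{LP}(c+p,s)$ with $0\le p_j\le\varepsilon$ and $0\le s_j\le\delta$ for all $j$; or

(b) a vector $\lambda$ with $G\lambda=y$, with $\lambda_j\ge-\delta$ for all $j$, and with $c^T\lambda\le c^T\lambda^\circ-D$.

The expected number of steps, exchanges and pushes together, is at most
$$2(P+M)\left(1260\,KM^2\,\frac{D}{\varepsilon\delta}\right)^{K},\qquad K=\lfloor\log_2N\rfloor+1 .$$

**Proof.** The two ways of stopping give (a) and (b). To count the steps, put
$$\Psi:=\Phi+16\sum\{D_k:\ \text{level }k\text{ is stale or }u^k\text{ is bad}\}.$$
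Call each single flip and each renewal an *event*. Between events $\Psi$ does not increase, by 2.2.2 i).

A flip of level $k$ decreases $\Phi$ by at least $21D_{k+1}$. It can make only level $k+1$ stale. So it decreases $\Psi$ by at least $5D_{k+1}$.

Consider a renewal from level $k$. By 2.2.1 the term $16D_k$ is present before it. The renewal removes this term, together with any terms of higher levels. Given the past, the new draws add terms of expected sum at most
$$\tfrac14\cdot16\sum_{l\ge k}D_l\le6D_k .$$
Also $\Phi$ increases by at most $5D_k$. So the conditional expectation of the change of $\Psi$ is at most $-5D_k$.

Thus every event decreases $\Psi$ by at least $5D_{K+1}$ in conditional expectation. Let $Z\le\infty$ be the number of events. Let $\Psi_0$ be the value after instruction (0), and $\Psi_t$ the value after the $t$-th event. Whether a $t$-th event takes place is decided before its draws are made. Hence, for every $t$,
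$$\mathbb E\,\Psi_{\min(t,Z)}\ \le\ \mathbb E\,\Psi_0-5D_{K+1}\,\mathbb E\min(t,Z).$$

Initially $\Phi\le c^T\lambda^\circ+D$ by (1), and the first draws contribute at most $6D$ in expectation. So $\mathbb E\,\Psi_0\le c^T\lambda^\circ+7D$. On the other hand all $\varphi_{jk}$ are non-negative. Therefore, initially and after each event,
$$\Psi\ \ge\ c^T\lambda\ >\ c^T\lambda^\circ-D.$$
Letting $t$ tend to infinity, we obtain
$$\mathbb E\,Z\le\frac{8D}{5D_{K+1}}=\tfrac85\,q^K .$$

At most $P$ exchanges can be made without an intervening event, so there are at most $P(Z+1)$ exchanges. Instruction (1) is executed at most $Z+1$ times, each time with at most $M-N$ pushes. The expected number of steps is at most $(P+M)(\frac85q^K+1)\le2(P+M)q^K$. □

**Remark.** Outcome (b) is impossible when $D$ exceeds the largest decrease of cost that the relaxed bounds permit. In outcome (a), $\lambda$ violates no bound by more than $\delta$, and $\pi$ violates no dual constraint by more than $\varepsilon$. For each $j$ we have $|\lambda_j|\le\delta$ or $|c_j-g_j^T\pi|\le\varepsilon$. These are the optimality conditions up to the tolerances.

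**Remark.** Each renewal is preceded by $P$ exchanges of the rule's own choosing. Apart from the first $M-N$, the pushes therefore number at most $M/P$ times the exchanges. The proof uses only that they lead to a vertex without increasing the cost. It credits them with no progress.

## 3.

In this section theorem 2.3.1 is applied to the system $Ax=b$ of the introduction. We write $r(x):=Ax-b$, and we assume that $P$ is bounded by a fixed polynomial in $m$.

**3.1.** Put $g_j:=(a_j^T,-b_j)^T\in\mathbb R^{n+1}$ and $y:=(0,\dots,0,1)^T$. The exchange algorithm is the simplex algorithm for
$$\text{minimize }\sum_j(\lambda_j^++\lambda_j^-)\quad\text{subject to }\sum_j(\lambda_j^+-\lambda_j^-)g_j=y,\quad\lambda^\pm\ge0 .\tag{5}$$
Here $N=n+1$ and $M=2m$. The matrix has full rank because $\rho>0$.

A basis is a reference with a sign for each of its equations. A multiplier $\pi=(\xi,t)$ with $t>0$ represents the approximation $x=\xi/t$, and $g_j^T\pi=t\,r_j(x)$.

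At instruction (4) every non-basic variable has all its switches off, and so has the same cost $1+\varepsilon$. The equations that may enter are thus those with $|g_j^T\pi|>1+\varepsilon$. In particular, Dantzig's rule still selects the equation of maximal residual.

If $\sum_j\mu_jg_j=y$, then $\mu^Tr(x)=1$ for all $x$. Consequently
$$1/\|\mu\|_1\le\rho .\tag{6}$$

Let $e$ be the residual vector of the least squares solution. Then $\mu^\circ:=e/\|e\|_2^2$ satisfies $\sum_j\mu^\circ_jg_j=y$. We take for $\lambda^\circ$ its positive and negative parts. Since $\|e\|_2\ge\rho$,
$$L:=\|\lambda^\circ\|_1\le\sqrt m/\rho .$$

**3.1.1. Theorem.** Let $0<\tau\le1$. Apply algorithm 2.1.4 to (5), with this $\lambda^\circ$ and with
$$\varepsilon=\tau/4,\qquad\delta=\tau L/(24m^2),\qquad D=2L .$$
For every entering rule, the expected number of steps is $(m/\tau)^{O(\log n)}$. The final multiplier gives an $x$ with
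$$\|Ax-b\|_\infty\le(1+\tau)\rho .$$
The final vector $\mu:=\lambda^+-\lambda^-$ gives, by (6), a lower bound for the deviation that is at least $\rho/(1+\tau)$.

**Proof.** Condition (1) holds, and $D/(\varepsilon\delta)=192m^2/\tau^2$. This gives the number of steps. Outcome (b) cannot occur, because the objective is always at least $-2m\delta>-L=L-D$.

In outcome (a) we have $|g_j^T\pi|\le1+\varepsilon\le2$ for all $j$. A variable with positive slack is basic, so its column has inner product at least $1$ with $\pi$. With $G$ the matrix of (5), it follows that
$$t=y^T\pi=(z-s)^TG^T\pi\ \ge\ \|z\|_1-2\|s\|_1 .$$
Also $3\|s\|_1\le6m\delta\le\tau/(4\rho)$. Together with (6) this gives
$$\frac1\rho\ \le\ \|\mu\|_1\ \le\ \|z\|_1+\|s\|_1\ \le\ t+\frac{\tau}{4\rho}.$$
So $t\ge(1-\tau/4)/\rho>0$, and $x=\xi/t$ satisfies
$$\rho\le\|r(x)\|_\infty\le\frac{1+\tau/4}{t}\le\frac{1+\tau/4}{1-\tau/4}\,\rho\le(1+\tau)\rho .$$
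This chain also shows that $t\le(1+\tau/4)/\rho$. Hence $\|\mu\|_1\le(1+\tau/2)/\rho$. □

**3.2.** For high accuracy it is better to make many runs with a coarse tolerance. Between the runs we halve the range of one residual. This way of using an approximate certificate goes back to Chubanov [22].

**3.2.1. Lemma.** Let $h>0$ and $0<\alpha\le1$. With at most $m\log_2(2/\alpha)+1$ runs of algorithm 2.1.4, one can either find an $x$ with $\|r(x)\|_\infty\le h$ or establish that $\rho>(1-\alpha)h$. For every entering rule, each run takes an expected number of $m^{O(\log n)}$ steps.

**Proof.** Let $S:=\{x:\|r(x)\|_\infty\le h\}$. We maintain intervals $Q_j\subset[-h,h]$ such that $r_j(x)\in Q_j$ for all $x\in S$. At first $Q_j=[-h,h]$.

Subtract the midpoint of $Q_j$ from $r_j(x)$ and divide by half the length of $Q_j$. Write the result as
$$f_j(x)=\hat a_j^Tx-\beta_j .$$
Run the algorithm on the $2m$ columns $\pm\hat a_j$, with costs $\pm\beta_j+1-\varepsilon$, and with
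$$y=0,\qquad\lambda^\circ=0,\qquad\varepsilon=\frac1{2m},\qquad\delta=1,\qquad D=3m .$$
Condition (1) holds and $D/(\varepsilon\delta)=6m^2$, so the expected number of steps is as stated.

In outcome (a) the multiplier $x$ satisfies $|f_j(x)|\le1$ for all $j$. Then $x\in S$, and we are done.

In outcome (b) put $\mu:=\lambda^+-\lambda^-$. Then $\sum_j\mu_j\hat a_j=0$. Since $\lambda_j^\pm\ge-1$, we have $|\mu_j|\le\lambda_j^++\lambda_j^-+2$. Hence
$$\beta^T\mu+(1-\varepsilon)\|\mu\|_1\le-3m+2m<0 .$$
In particular $\mu\ne0$. As $\sum_j\mu_jf_j(x)=-\beta^T\mu$ for every $x$, we obtain
$$\sum_j|\mu_j|\,\big(1-\operatorname{sign}(\mu_j)f_j(x)\big)<\varepsilon\|\mu\|_1 .$$
For $x\in S$ all terms on the left are non-negative. Choose $j$ with $|\mu_j|$ maximal. Then
$$\operatorname{sign}(\mu_j)\,f_j(x)>1-\varepsilon m=\tfrac12\qquad(x\in S).$$
So $r_j(S)$ lies in an outer quarter of $Q_j$. Replace $Q_j$ by the half that contains this quarter, and start the next run.

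Suppose that $\rho\le(1-\alpha)h$, so that $S$ contains a minimax solution $x^*$. After a halving, $r_j(S)$ lies in the outer half of the new interval. The next halving of $Q_j$ must therefore be towards the same side. Thus $Q_j$ always retains one of the end points $\pm h$. It also contains $r_j(x^*)$, so its length stays at least $\alpha h$.

Each interval is then halved at most $\log_2(2/\alpha)$ times. If more than $m\log_2(2/\alpha)$ halvings occur, we conclude that $\rho>(1-\alpha)h$. □

**3.2.2. Theorem.** Let $0<\tau\le1$. Repeated runs of algorithm 2.1.4 give an $x$ with $\|Ax-b\|_\infty\le(1+\tau)\rho$. For every entering rule, the expected total number of steps is
$$m^{O(\log n)}\log^2(2/\tau).$$

**Proof.** We keep bounds $\rho_-\le\rho\le\rho_+$, where $\rho_+=\|r(x)\|_\infty$ for a known $x$. The least squares solution provides $\rho_+=\|e\|_\infty$ and $\rho_-=\rho_+/m$.

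While $\rho_+>(1+\tau)\rho_-$, apply 3.2.1 with
$$h=\frac{\rho_-+\rho_+}{2},\qquad\alpha=\frac{\rho_+-\rho_-}{4h}\ge\frac\tau8 .$$
Either result reduces $\rho_+-\rho_-$ to at most three quarters of its value. So $O(\log(m/\tau))$ applications suffice, each with $O(m\log(2/\tau))$ runs. □

**3.2.3. Corollary.** Let the entries of $A$ and $b$ be integers of modulus at most $2^B$, with $B\ge1$. For every entering rule, an exact minimax solution is obtained after an expected number of $m^{O(\log n)}B^2$ steps, followed by one passage to a vertex.

**Proof.** Consider the polyhedron $\{(x,h):\|r(x)\|_\infty\le h\}$, which contains no line. At its vertices $h$ is a fraction with denominator at most $\Delta:=(n+1)!\,2^{Bn}$. Two different values therefore differ by at least $\Delta^{-2}$.

Apply 3.2.2 with $\tau=2^{-B-1}\Delta^{-2}$. Since $\rho\le2^B$, we obtain a point of the polyhedron with $h<\rho+\Delta^{-2}$. Move from it to a vertex without increasing $h$; this takes at most $n+1$ moves. That vertex is optimal. □

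## 4.

This last section shows what can happen when the data are left unperturbed. Both examples adapt classical ones from linear programming.

**4.1.** The first is a binary counter in the manner of Klee and Minty [5]. It shows that theorem 3.1.1 is not a mere consequence of accepting an approximate answer.

**4.1.1. Theorem.** For every $n\ge2$ there are a system of $2n+1$ equations in $n$ unknowns and a starting reference with the following property. The classical algorithm, with the equation of maximal residual entering, makes at least $2^n-1$ exchanges without a tie. Before each of these, the deviation of the reference is less than $\rho/2$ and the maximal residual exceeds $4\rho/3$.

**Proof.** Let $\omega_k:=20+k/n$. For $\pi=(\pi_0,\dots,\pi_n)$ define the linear forms
$$\ell_0=\pi_0,\qquad \ell_k=\pi_0-\omega_k(\pi_k-\pi_{k-1}),\qquad \ell'_k=\pi_0-\omega_k(\pi_k+\pi_{k-1}-\pi_0),$$
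for $k=1,\dots,n$, and
$$t=2\pi_0-\sum_{k=1}^n2^{-k}\pi_k .$$
Choose coordinates $(\xi,t)$ with $t$ as the last one. The $2n+1$ forms then become $a_j^T\xi-b_jt$, as in 3.1, and this defines the system. The maximum of $t$, subject to all forms having modulus at most $1$, is $1/\rho$.

We first estimate $\rho$. From $\ell_1-\ell_1'=\omega_1\pi_0$ and $\ell_0-\ell_k=\omega_k(\pi_k-\pi_{k-1})$, the constraints imply $|\pi_k|\le(k+1)/10$. Hence $t\le1/2$. The point with $\pi_0=2/23$ and all other $\pi_k=1/23$ satisfies the constraints and has $t\ge3/23$. So
$$2\le\rho\le23/3 .$$

Now select $\ell_0$ and one form of each pair, and equate the selected forms to $1$. Then $\pi_0=1$, and $\pi_k$ equals $\pi_{k-1}$ or $1-\pi_{k-1}$. The selections thus correspond one to one to the vectors $(\pi_1,\dots,\pi_n)\in\{0,1\}^n$. For each of them $1<t\le2$.

Write the form $t$ as a combination of the selected forms, with coefficients $\lambda_0,\dots,\lambda_n$. Then
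$$\omega_n\lambda_n=2^{-n},\qquad \omega_k\lambda_k=2^{-k}\pm\omega_{k+1}\lambda_{k+1}\quad(1\le k<n).$$
By induction $0<\omega_k\lambda_k<2^{1-k}$ for $k\ge1$. Evaluation at $\pi$ gives $\lambda_0=t-\sum_{k\ge1}\lambda_k>0$. So every selection is a non-degenerate feasible basis of (5). Its deviation is $1/t<1\le\rho/2$.

The form of pair $k$ that is not selected has the value $1+\omega_k$ if $\pi_k=0$. It has modulus $\omega_k-1\le20$ if $\pi_k=1$. The maximal residual therefore belongs to the largest $k$ with $\pi_k=0$, and it exceeds $21/2>4\rho/3$.

Exchanging the two forms of that pair gives another non-degenerate feasible basis. Hence this is the unique result of the ratio test. It complements $\pi_k,\dots,\pi_n$, which adds one to the binary number $\pi_1\cdots\pi_n$. Starting from zero, we obtain $2^n-1$ exchanges. □

**4.2.** De Jong's variant [4, 3.5.1] brings in the equation $l$ of maximal residual and writes $a_l=\sum_i\nu_ia_i$ over the reference. If possible, it removes an equation $i$ with $\nu_ir_ir_l>0$ that lies outside the *cadre*, the minimal dependent set of rows of the reference. The following system is built from the cycling example of Marshall and Suurballe [23], in the form given by Chvátal [24].

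**4.2.1. Theorem.** This variant can cycle, already for $n=3$ and a cadre of rank one.

**Proof.** Take the equations $x_3=100$ and $x_3=-100$, which form the cadre and have deviation $100$. Add six equations with residuals $r_j=100+e_j$, where
$$\begin{aligned}e_1&=10-x_1-x_2,& e_2&=-57+11x_1+3x_2,& e_3&=-9+5x_1+x_2,\\ e_4&=-24-18x_1-2x_2,& e_5&=-2x_1,& e_6&=-2x_2 .\end{aligned}$$
Each reference below consists of the cadre and a pair of equations with residual $+100$. The admissible equation of least index leaves.

| pair | $(e_1,\dots,e_6)$ | entering row | leaves |
|---|---|---|---|
| 5, 6 | $(10,-57,-9,-24,0,0)$ | $a_1=\frac12a_5+\frac12a_6$ | 5 |
| 1, 6 | $(0,53,41,-204,-20,0)$ | $a_2=-11a_1+4a_6$ | 6 |
| 1, 2 | $(0,0,\frac{29}2,-98,-\frac{27}4,-\frac{53}4)$ | $a_3=\frac12a_1+\frac12a_2$ | 1 |
| 2, 3 | $(-29,0,0,18,15,-93)$ | $a_4=2a_2-8a_3$ | 2 |
| 3, 4 | $(-20,-9,0,0,\frac{21}2,-\frac{141}2)$ | $a_5=\frac12a_3+\frac14a_4$ | 3 |
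| 4, 5 | $(22,-93,-21,0,0,24)$ | $a_6=a_4-9a_5$ | 4 |

In every line the entering equation is the only one for which $|100+e_j|$ is maximal. After six exchanges the first reference returns, with the same signs. □

**Remark.** In [4] it is stated without proof that a stall must end when $n$ exceeds the rank of the cadre by two. The example shows that this statement needs a further hypothesis.
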